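# A Short Proof of Safety and Liveness for Waypoint Following in Ground Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bohrer, Tan, Mitsch, Sogokon, and Platzer verified a model of an accelerating ground robot that follows lines and arcs within a tolerance. We give a short, complete proof, by hand, of their two guarantees. For positive parameters and an initial state satisfying their invariant, we show: *i)* a robot with nonnegative initial speed obeys its speed limits whenever it is in the goal region, and *ii)* whenever the robot is moving and its waypoint is ahead, some admissible run reaches the goal within those limits. The proof measures motion by distance driven. One inequality then handles both speed limits, and liveness reduces to safety and the nearest point of a line or circle.

## I. Introduction

A runtime monitor protects a robot by rejecting control decisions that fail a test. Anyone who adapts such a monitor needs to know why its test is sufficient. For the waypoint-following monitor of Bohrer et al. [1], the justification is a safety theorem and a liveness theorem, proved in KeYmaera X with 279 and 589 user interactions. Ishii [2] recently proved both properties again for a variant of the model, keeping the structure of the argument.

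How much of that structure is needed? These proofs follow position and speed together through time. Yet once the waypoint and curvature are fixed, acceleration has no influence on the path. We therefore study the path once, as a function of the distance $s$ driven. The rest of the argument is one-dimensional:

- One algebraic identity shows that the waypoint cannot approach too quickly and that its path meets the goal.
- The distance needed to restore either speed limit is affine in $s$ during a control cycle, with slope at least $-1$. This gives safety.
- For liveness, it is enough to keep driving. The path leads to the goal, and safety supplies the correct speed on arrival.

We use the model of [1] unchanged, with all parameters symbolic. Liveness is proved exactly as printed there. Safety is proved as printed for every run with at least one cycle. For the empty run, the convention of [1] that the robot does not reverse must be stated as a hypothesis, because the printed formula is false without it (Sect. V).

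## II. Related Work

### A. Proofs for Waypoint Following

- The model, the invariant $J$, both theorems, and the control law we use for liveness are from [1]. That safety proof uses differential induction, after a manual generalization of a speed condition that is not inductive. The liveness proof first reaches the speed interval and then reaches the goal, using three progress functions in the style of [3]. We need neither the generalization nor the two phases.
- Ishii [2] treats a variant with a single target waypoint. Safety is checked conjunct by conjunct, with case splits on absolute values and on the sign of the acceleration. Liveness chains the too-slow and too-fast cases into a constant-speed case, which uses a differential variant, an auxiliary variable, and a barrier argument.
- Kaisar [4] makes formal proofs, including those of 1D and 2D driving studies, easier to write and maintain through a structured language. Our concern is the mathematical argument.

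### B. Sources of the Ingredients

- Separating a path from the speed along it is classical in motion planning [5], [6, Sect. 14.6.3]. So is the fact that squared speed is affine in distance under constant acceleration.
- Comparing braking distance with a bound on displacement is standard in robot verification, notably in [7].
- Deriving liveness with the help of invariance properties is developed systematically in [8]. A lower bound on the distance covered per cycle is used for 1D driving in [9].

Our contribution is to combine these ideas into a short proof for this model. No result of these papers is assumed.

## III. Background: Differential Dynamic Logic

We use differential dynamic logic (dL) [10] only to state the results, and we reason directly about runs. The program $z:=*$ assigns any real number to $z$, the test $?\phi$ discards runs in which $\phi$ fails, and $\alpha;\beta$ is sequential composition. The loop $\alpha^*$ runs $\alpha$ finitely often, possibly zero times. The program $\{z'=\theta\ \&\ \psi\}$ follows an ODE for any nonnegative duration, provided $\psi$ holds at every instant, including the first.

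The formula $[\alpha]\phi$ means that all runs of $\alpha$ end in $\phi$, and $\langle\alpha\rangle\phi$ means that some run does. A formula is *valid* if it is true in every state.

## IV. Ground Robot Model

We recall the model of [1]. The robot sits at the origin, facing along the positive $x$-axis, with speed $v$, acceleration $a$, and curvature $k$. Its waypoint is $p=(x,y)$. The *goal* is the region $\|p\|\le\varepsilon$, where the speed must lie in $[v_l,v_h]$. Here $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the maximum norm. The parameters $A$, $B$, and $T$ bound acceleration, braking, and cycle duration. Throughout, $A,B,T,\varepsilon>0$.

The programs are

$$
\begin{aligned}
\mathsf{plant}&\equiv t:=0;\ \{x'=v(ky-1),\ y'=-vkx,\ v'=a,\ t'=1\ \&\ t\le T\wedge v\ge0\},\\
\mathsf{ctrl}_a&\equiv a:=*;\ ?\mathsf{Go},\\
\mathsf{ctrl}&\equiv (x,y):=*;\ [v_l,v_h]:=*;\ k:=*;\ ?\mathsf{Feas};\ \mathsf{ctrl}_a .
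\end{aligned}
$$

With the abbreviations

$$
H=\tfrac k2(x^2+y^2-\varepsilon^2)-y,\qquad C=(1+|k|\varepsilon)^2,
$$

the tests are

$$
\begin{aligned}
\mathsf{Ann}\equiv{}& |k|\varepsilon\le1\wedge|H|<\varepsilon,\\
\mathsf{Gap}\equiv{}& 0\le v_l<v_h\wedge AT\le v_h-v_l\wedge BT\le v_h-v_l,\\
\mathsf{Feas}\equiv{}& \mathsf{Ann}\wedge\mathsf{Gap}\wedge x>0,\\
\mathsf{Go}\equiv{}& {-B}\le a\le A\ \wedge\ v+aT\ge0\\
&\wedge\Big((v\le v_h\wedge v+aT\le v_h)\vee C\big(vT+\tfrac a2T^2+\tfrac{(v+aT)^2-v_h^2}{2B}\big)+\varepsilon\le\|p\|_\infty\Big)\\
&\wedge\Big((v_l\le v\wedge v_l\le v+aT)\vee C\big(vT+\tfrac a2T^2+\tfrac{v_l^2-(v+aT)^2}{2A}\big)+\varepsilon\le\|p\|_\infty\Big).
\end{aligned}
$$

The invariant says that each speed limit either holds or can be restored in the remaining distance:

$$
\begin{aligned}
\mathsf{Lim}(v_1,v_2,b)&\equiv v_1\le v_2\ \vee\ C\,\tfrac{v_1^2-v_2^2}{2b}+\varepsilon\le\|p\|_\infty,\\
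J&\equiv\mathsf{Ann}\wedge\mathsf{Gap}\wedge\mathsf{Lim}(v_l,v,A)\wedge\mathsf{Lim}(v,v_h,B).
\end{aligned}
$$

## V. Safety and Liveness Guarantees

**Theorem 1 (Safety).** *For $A,B,T,\varepsilon>0$, every state satisfies*

$$
J\wedge v\ge0\ \to\ [(\mathsf{ctrl};\mathsf{plant})^*]\,\Big(J\wedge\big(\|p\|\le\varepsilon\to v\in[v_l,v_h]\big)\Big).
$$

*The hypothesis $J\wedge v\ge0$ is needed only for the run with zero cycles.*

The formula printed in [1] omits $v\ge0$, while the invariant of [2] includes it. To see that it is needed, take $A=B=T=\varepsilon=v_h=1$, $x=y=k=v_l=0$, and $v=-2$. Then $J$ holds, and the empty run ends in the goal with $v\notin[v_l,v_h]$. The added hypothesis excludes only empty runs, since $\mathsf{plant}$ cannot start with $v<0$.

**Theorem 2 (Liveness).** *For $A,B,T,\varepsilon>0$, every state satisfies*

$$
J\to[(\mathsf{ctrl};\mathsf{plant})^*]\Big(v>0\wedge x>0\to\big\langle(\mathsf{ctrl}_a;\mathsf{plant})^*\big\rangle\big(\|p\|\le\varepsilon\wedge v\in[v_l,v_h]\big)\Big).
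$$

### A. Proving Safety

We first rewrite the tests as comparisons between an available distance $D$ and a required distance $Q$:

$$
D=\frac{\|p\|_\infty-\varepsilon}{C},\qquad Q_h=\frac{v^2-v_h^2}{2B},\qquad Q_l=\frac{v_l^2-v^2}{2A}.
$$

Let $Q$ stand for either $Q_h$ or $Q_l$. Given $\mathsf{Gap}$ and $v\ge0$, the corresponding speed limit holds exactly when $Q\le0$, and its clause in $J$ reads

$$
Q\le0\quad\text{or}\quad Q\le D. \tag{1}
$$

Since $D\le0$ in the goal,

$$
J\wedge v\ge0\wedge\|p\|\le\varepsilon\ \to\ v\in[v_l,v_h]. \tag{2}
$$

Within a cycle, write $v(t),Q(t),D(t)$ for the values at time $t$, and $s(t)=v(0)t+\frac a2t^2$ for the distance driven. When $v(0),v(T)\ge0$, the clause of $\mathsf{Go}$ for the same limit reads

$$
Q(0),Q(T)\le0\quad\text{or}\quad Q(T)+s(T)\le D(0). \tag{3}
$$

The waypoint obeys $p'=v\,f(p)$, where $f(x,y)=(ky-1,-kx)$. Define its *path* $\gamma$ as the solution of $d\gamma/ds=f(\gamma)$ starting at the current waypoint. It exists for all $s$ because $f$ is affine. By the chain rule and uniqueness of solutions, the waypoint is at $\gamma(s)$ once the robot has driven distance $s$. This holds across any number of cycles of $\mathsf{ctrl}_a;\mathsf{plant}$, whatever the accelerations.

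**Lemma 1 (Path).** *If $\mathsf{Ann}$ holds at $\gamma(0)$, then at every point of $\gamma$ we have $\mathsf{Ann}$ and*

$$
\big|\,\|f\|-1\,\big|\le|k|\varepsilon. \tag{4}
$$

*Proof.* The gradient $\nabla H=(kx,ky-1)$ is orthogonal to $f$, so $H$ is constant on $\gamma$ and $\mathsf{Ann}$ persists. Expanding gives

$$
\|f\|^2=1+2kH+k^2\varepsilon^2 .
$$

As $|H|<\varepsilon$, this lies between $(1-|k|\varepsilon)^2$ and $(1+|k|\varepsilon)^2$. ∎

**Lemma 2 (One cycle).** *Every run of $\mathsf{plant}$ that starts in $\mathsf{Ann}\wedge\mathsf{Gap}\wedge\mathsf{Go}$ ends in $J\wedge v\ge0$.*

*Proof.* Extend the motion to all of $[0,T]$. The domain constraint gives $v(0)\ge0$ and $\mathsf{Go}$ gives $v(T)\ge0$. Hence $v\ge0$ throughout, and $s$ is nondecreasing. $\mathsf{Gap}$ is unaffected by the motion and $\mathsf{Ann}$ persists by Lemma 1. It remains to derive (1) at each $t\in[0,T]$ from (3).

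By (4), $\|f\|_\infty\le\|f\|\le1+|k|\varepsilon\le C$. The triangle inequality therefore gives

$$
D(t)\ge D(0)-s(t). \tag{5}
$$

From $v(t)^2=v(0)^2+2a\,s(t)$ and $-B\le a\le A$ we get

$$
Q(t)=Q(0)+\lambda\,s(t),\qquad\lambda\ge-1, \tag{6}
$$

where $\lambda=a/B$ for $Q_h$ and $\lambda=-a/A$ for $Q_l$. Thus $Q$ is monotone and $Q+s$ is nondecreasing. The first alternative of (3) now gives $Q(t)\le0$. The second gives

$$
Q(t)+s(t)\ \le\ Q(T)+s(T)\ \le\ D(0)\ \le\ D(t)+s(t), \tag{7}
$$

so $Q(t)\le D(t)$. ∎

*Proof of Theorem 1.* Every run ends in $J\wedge v\ge0$. For the empty run this is the hypothesis. For any other run it is Lemma 2 applied to the last cycle, which passed $\mathsf{Feas}$ and $\mathsf{Go}$. Now apply (2). ∎

### B. Proving Liveness

*Proof of Theorem 2.* Fix a state reached by the outer loop in which $v>0$ and the waypoint $(x_0,y_0)$ has $x_0>0$. This state satisfies $J$, by hypothesis or by Lemma 2. Let $\gamma$ be the path from $(x_0,y_0)$.

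*The path meets the goal.* If $k=0$, then $\gamma(s)=(x_0-s,y_0)$ and $|y_0|=|H|<\varepsilon$, so $\gamma(x_0)$ is in the goal. If $k\ne0$, then $f$ generates rotation about $(0,1/k)$ at angular rate $|k|$. So $\gamma$ traverses the circle with that center and radius $\|f\|/|k|$. By (4), the distance from the origin to this circle is

$$
\left|\frac{\|f\|}{|k|}-\frac1{|k|}\right|\le\varepsilon .
$$

In either case, $\|\gamma(s_*)\|\le\varepsilon$ for some $s_*\ge0$.

*The robot can keep driving.* In any state satisfying $J\wedge v>0$, choose $a=A$ if $v<v_l$, choose $a=-B$ if $v>v_h$, and choose $a=0$ otherwise. Then $v+aT>0$, since in the braking case $v-BT>v_h-BT\ge v_l\ge0$.

If $a=0$, both limits satisfy the first alternative of (3). Otherwise exactly one limit is violated.

- For the violated limit, $Q(0)>0$, so (1) gives $Q(0)\le D(0)$. Our choice makes $\lambda=-1$ in (6). Hence $Q(T)+s(T)=Q(0)\le D(0)$, which is the second alternative of (3).
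- The other limit initially holds with a speed margin greater than $v_h-v_l$. By $\mathsf{Gap}$, the speed changes by at most $v_h-v_l$, so the first alternative of (3) holds.

Thus $\mathsf{Go}$ holds, and the plant can run for the full time $T$. By Lemma 2, it ends in $J\wedge v>0$ again, so we can repeat this indefinitely.

*The robot arrives.* The total distance driven is unbounded. Indeed, if $a=0$ is ever chosen, the speed keeps the same positive value from then on. If not, every cycle covers

$$
\tfrac T2\big(v(0)+v(T)\big)\ \ge\ \tfrac T2\big|v(T)-v(0)\big|\ \ge\ \tfrac12\min(A,B)\,T^2 .
$$

So the total distance equals $s_*$ at some instant of some cycle. End the run there, which is allowed because $\mathsf{plant}$ may stop before time $T$. The final state is in the goal and satisfies $J\wedge v\ge0$ by Lemma 2. By (2), its speed lies in $[v_l,v_h]$. ∎

### C. Proof Effort

Our proof has not been machine-checked, so we do not compare tactic counts. The table compares its mathematical steps with those described in [1] and [2].

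| Obligation | Earlier proofs | This proof |
|---|---|---|
| Preserve the speed clauses | Differential induction on a generalized invariant [1]; splits on the sign of $a$ for each limit [2] | (6) and (7), for both limits and all admissible $a$ |
| Reach the speed interval | Separate reachability proofs from below and above | Follows from safety on arrival |
| Reach the goal | Progress function [1]; differential variant, auxiliary variable, and barrier [2] | Nearest point of a line or circle, and unbounded distance driven |
| Join the two phases | Carry invariants from one reachability proof into the next | Not needed |

The short proof also shows that part of the monitor can be dropped.

**Corollary 3.** *Theorems 1 and 2 remain true if, in both $\mathsf{Go}$ and $J$, the factor $C$ is replaced by $1$ and $\|p\|_\infty$ by $\|p\|$.*

*Proof.* The replacement turns $D$ into $\|p\|-\varepsilon$. We used only two properties of $D$: that $D\le0$ in the goal, which is still clear, and (5). Since $p\cdot f(p)=-x$, we have $\frac{d}{ds}\|\gamma\|=-x/\|\gamma\|\ge-1$ wherever $\gamma\ne0$. Hence $\|\gamma(s)\|\ge\|\gamma(0)\|-s$ up to the first zero of $\gamma$, if there is one. After that zero, the right side is negative. This proves (5). ∎

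## VI. Conclusions and Lessons

Both guarantees rest on two facts about the distance driven: the path estimate (4) and the affine law (6). Together they show that the tests of a single cycle establish the invariant, regardless of what happened before. Liveness then requires no argument that the speed is corrected before the robot arrives, because no admissible run can arrive at a wrong speed.

These results concern the ideal model. The monitor synthesis and verified compilation of [1] require a formal proof as input, so using this argument or Corollary 3 in that toolchain would require mechanizing it.
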